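\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
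\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Prompt, Many Transformers:\\ Sharp Thresholds for Jointly Prompting Random Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many different transformers can one prompt control? Hsu and Lai showed that a single-layer softmax attention network with random weights is a universal approximator under soft prompting, using a prompt computed from the weights of that network. We give one and the same prompt to $m$ independently initialized networks of hidden dimension $D$, and find a sharp threshold at $m=2^{(1+o(1))D}$. Below it, one prompt makes every network approximate its own arbitrary continuous target. For H\"older targets on a manifold, all networks attain the minimax regression rate up to logarithms, with only a constant factor more tokens than separate prompts would use. Above it, no prompt of any length or norm makes all the networks return a positive number at one given query. Thus transferring a single task to every network and assigning each network a different task have the same threshold. If a small fixed fraction of the networks may fail, the threshold rises to $D^{D/2}e^{O(D)}$, again with a matching converse.
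\end{abstract}

\section{Introduction}

A soft prompt adapts a frozen transformer by prepending real-valued tokens to its input \citep{Lester21}. Unlike a text instruction, it is tied to the model for which it was made, and moving it to another model usually involves a learned or constructed translation \citep{Su22,Wu24}. On the other hand, a single input can sometimes be optimized to affect several models at once \citep{Zou23}. It is natural to ask how far such sharing can go.

The recent work of \citet{HsuLai26} offers a setting in which this question has a precise answer. Earlier universality theorems for prompting use specially designed weights \citep{Wang23,Petrov24}. Hsu and Lai show that almost every single-layer attention network with Gaussian weights can be prompted to emulate the Nadaraya--Watson (NW) kernel estimator. So there is a whole population of universal networks, all reading prompts from the same space $\R^D$. Each is given its own prompt, whose tokens solve a system of $d+2$ linear equations built from its weights, where $d$ is the input dimension. We ask how many members of this population can be served by the \emph{same} prompt.

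Stacking the linear systems handles $\lfloor D/(d+2)\rfloor$ networks, after which there are more equations than unknowns. Counting parameters suggests no upper limit at all, since the prompt may be arbitrarily long. We show that the answer is $2^{(1+o(1))D}$. The base $2$ does not depend on the input dimension, the domain, or the initialization variances, and it is the same for both architectures of Hsu and Lai.

Our contributions are the following.
\begin{enumerate}
\item We give a geometric condition under which separate prompts for $m$ transformers can be merged into one, with each transformer responding only to its own part (Theorem~\ref{thm:merge}). The condition implies joint universal approximation, with the rate of \citet{HsuLai26} holding in all $m$ transformers at once (Theorem~\ref{thm:universal}).
\item Random transformers satisfy the condition with high probability when $m\le 2^{D-O(\sqrt{D\log D})}$ (Theorem~\ref{thm:lower}). For $m\le 2^{(1-\eps)D}$, merging multiplies the total number of tokens by a constant depending only on $\eps$ and $d$.
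\item When $m\ge D^52^D$, with high probability no prompt makes all the transformers approximate even the constant function $1$ (Theorem~\ref{thm:upper}).
\item If a fraction $\delta\in(0,1/8)$ of the transformers may be discarded, the threshold is $D^{D/2}e^{O(D)}$ (Theorem~\ref{thm:most}). Beyond it, with fixed embedding and decoding, every prompt gives the wrong sign in nearly half of the transformers or more.
\end{enumerate}

\subsection{Other Related Works}

\paragraph{Expressivity and limits of prompting}
\citet{Wang23} and \citet{Meyer25} bound what a prompt can make one transformer memorize. \citet{Englert22} prove that a random two-layer ReLU network can be reprogrammed through its input, and \citet{Liu26} show that a random transformer can simulate smaller ones through the choice of its embedding. In these works, as in \citet{HsuLai26}, the input is designed for one network. We know of no earlier result on the number of transformers that can share a prompt. From Hsu and Lai we take the model, the prompt for a single network, and the idea of suppressing unwanted tokens by shifting logits.

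\paragraph{Exponential capacity and convex geometry}
Associative memories with exponential interactions can store exponentially many patterns \citep{Demircigil17}. \citet{Ramsauer21} connect them to attention through the gradient of the log-sum-exp function, an identity that we also use. \citet{Lucibello24} compute retrieval thresholds by methods of statistical physics. These results make some exponential lower bound plausible here. In them, however, the keys are the stored patterns. Our tokens are freely chosen, and a converse has to defeat every choice.

Several of our tools have classical antecedents. Building a convex function as a supremum over chains goes back to \citet{Rockafellar66}. Exponential thresholds for random convex hulls go back to \citet{Dyer92}. Lemma~\ref{lem:planes} adapts the packing argument for polytope approximation of \citet{Dudley74} and \citet{Bronshtein75}.

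\subsection{Summary of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$X\subset\R^d$ & Domain, nonempty and compact, with $d\ge1$\\
$k,\ r$ & $d+1$ and $d+2$\\
$D$ & Hidden dimension, $D\ge r$\\
$m$ & Number of transformers\\
$G_j(P,\bx)$ & Output of transformer $j$ on prompt $P$ and query $\bx$\\
$\be_j(\bx),\ \bq_j(\bx),\ \bv_j$ & Its embedded query, query vector and value vector\\
$E_j$ & Its query subspace\\
$K,\ \Delta$ & Number of addresses per transformer, and their margin\\
\hline
\end{tabular}
\end{center}

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_F$ for orthogonal projection onto a subspace $F$, and $\mathbb B(\bw,\rho)$ for a closed ball. The volume $\omega_D$ of the unit ball satisfies $\omega_{D-1}/D\le\omega_D\le2\omega_{D-1}$, by comparison with a cone and a cylinder. The unit sphere of a $k$-dimensional space has a $t$-net with at most $(1+2/t)^k$ points. In statements where $D\to\infty$, the input dimension is fixed.

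\section{Preliminaries}

\subsection{Architecture}

We use the networks of \citet{HsuLai26}, written with column vectors. A query $\bx\in X$ is embedded as $\be(\bx)=U(\bx,1)$, where $U\in\R^{D\times k}$. A \emph{prompt} $P$ is a nonempty finite list of tokens in $\R^D$, with repetitions allowed, placed before $\be(\bx)$. One softmax attention head with parameters $W_Q,W_K,W_V\in\R^{D\times D}$ is applied, and the last token is decoded by $\bz\mapsto\bo\cdot\bz+b$. Put
\[
Q=D^{-1/2}W_KW_Q^TU,\qquad \bq(\bx)=Q(\bx,1),\qquad \bv=W_V\bo,
\]
and let $E$ be the column space of $Q$. The output is
\begin{equation}\label{eq:output}
G(P,\bx)=b+\frac{\sum_{\bp\in P\cup\{\be(\bx)\}}e^{\bq(\bx)\cdot\bp}\;\bv\cdot\bp}{\sum_{\bp\in P\cup\{\be(\bx)\}}e^{\bq(\bx)\cdot\bp}},
\end{equation}
where the union means concatenation of lists. Let $G^\circ(P,\bx)$ be the same expression with the token $\be(\bx)$ left out of both sums. Then
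\begin{equation}\label{eq:gradient}
G^\circ(P,\bx)=b+\bv\cdot\nabla\Lambda_P(\bq(\bx)),\qquad \Lambda_P(\bz)=\log\sum_{\bp\in P}e^{\bz\cdot\bp},
\end{equation}
and $\Lambda_P$ is smooth and convex.

\begin{assumption}[Random transformers]\label{ass:random}
The transformers $G_1,G_2,\ldots$ are independent copies of one of the following.
\begin{itemize}
\item \emph{Architecture A.} The matrix $U$ consists of the first $k$ columns of the identity, $\bo$ is the last standard basis vector, and $b=0$. The matrices $W_Q,W_K,W_V$ are random.
\item \emph{Architecture B.} The matrices $W_Q,W_K,W_V$, the first $d$ columns of $U$, the last column of $U$, the vector $\bo$ and the scalar $b$ are all random.
\end{itemize}
The listed random blocks are independent. Each has iid centered Gaussian entries with its own positive variance, which may depend on $D$.
\end{assumption}

\subsection{Problem Setup}

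A finite family $(G_j)_{j\in J}$ is \emph{jointly universal} if, for all continuous functions $f_j:X\to\R$ and every $\eps>0$, there is one prompt $P$ with
\[
\max_{j\in J}\ \sup_{\bx\in X}|G_j(P,\bx)-f_j(\bx)|\le\eps .
\]
The prompt may depend on all the weights and targets, but not on the query. No transformer is told its index. Our main object is the random capacity
\[
m^*(D)=\sup\{m:\ G_1,\ldots,G_m\text{ are jointly universal}\}.
\]

\subsection{Outline of Proof Strategy}

To merge prompts, we add to each token a large multiple of an \emph{address}. An address of transformer $j$ is orthogonal to $\bv_j$, so it does not change the value that $j$ reads. For each query of $j$, some address of $j$ must receive a larger logit than all addresses of other transformers. With exponentially many transformers, an address of one may attract another. We then give the second transformer a new address, made of half of the old one and a correction in unused directions. This may attract a third transformer, and so on. A random unit vector lies within distance $t$ of a given low-dimensional subspace with probability about $t^D$. Among $m$ candidates, the corrections therefore inflate the norm by about $m^{1/D}$ per step at worst. Halving compensates for this when $m^{1/D}<2$.

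The converse rests on \eqref{eq:gradient}: the outputs of all transformers are directional derivatives of a single convex function. A fraction of about $2^{-D/2}$ of the transformers have $\bv_j$ within $45^\circ$ of $-\bq_j(\bx)$. The rays from their query vectors in the directions $\bv_j$ meet the central ball whose radius is $1/\sqrt2$ times the query norm. About $2^{D/2}$ random query vectors are enough to enclose that ball in their convex hull. When this happens, no convex function can increase along all of the rays.

\section{Deterministic Weights}

\subsection{Merging Prompts}

\begin{condition}[Addressability]\label{cond:address}
For each $j\in J$, the matrix $[Q_j\ \bv_j]$ has full column rank. Moreover, there are $\Delta>0$ and nonempty sets $A_j\subset\mathbb B(0,1)\cap\bv_j^\perp$, each with at most $K$ elements, such that for every $j\in J$ and every unit vector $\bz\in E_j$,
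\[
\max_{\ba\in A_j}\ba\cdot\bz\ \ge\ \Delta+\max\Big\{\ba\cdot\bz:\ \ba\in\{0\}\cup\bigcup_{i\in J\setminus\{j\}}A_i\Big\}.
\]
\end{condition}

The rank requirement is that of Hsu and Lai. The addresses depend only on the weights, and necessarily $\Delta\le1$.

\begin{theorem}[Merging prompts]\label{thm:merge}
Let $G_1,\ldots,G_m$ satisfy Condition~\ref{cond:address}, and let $P_1,\ldots,P_m$ be prompts of length $n$. Let $B$ bound the norms of their tokens and of all $\be_j(\bx)$, $\bx\in X$. For $\beta\ge2B/\Delta$, the prompt
\[
P=\big(\bp+\beta\ba:\ 1\le j\le m,\ \bp\in P_j,\ \ba\in A_j\big)
\]
has length at most $Kmn$, and for every $j$,
\begin{equation}\label{eq:merge}
\sup_{\bx\in X}|G_j(P,\bx)-G_j^\circ(P_j,\bx)|\le Km\|\bv_j\|(\beta+2B)\,e^{-\sigma_{\min}(Q_j)(\beta\Delta-2B)} .
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$ and $\bx$. Write $\bq=\bq_j(\bx)$, so that $\|\bq\|\ge\sigma_{\min}(Q_j)>0$, and let $S=\max_{\ba\in A_j}\ba\cdot\bq/\|\bq\|$. In block $j$ of $P$, the token $\bp+\beta\ba$ has weight $e^{\bq\cdot\bp}e^{\beta\bq\cdot\ba}$ and value $\bv_j\cdot\bp$. The sum over $\ba$ factors out, so the weighted mean value of this block is exactly $G_j^\circ(P_j,\bx)-b_j$. The total weight of the block is at least $n\exp(\|\bq\|(\beta S-B))$.

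There are at most $Kmn$ other tokens, counting $\be_j(\bx)$. By Condition~\ref{cond:address}, each has weight at most $\exp(\|\bq\|(\beta(S-\Delta)+B))$. Together they receive at most a fraction $Km\exp(-\|\bq\|(\beta\Delta-2B))$ of the attention. Each of their values differs from the mean value of block $j$ by at most $\|\bv_j\|(\beta+2B)$. Multiplying the last two bounds gives \eqref{eq:merge}.
\end{proof}

\subsection{Joint Universal Approximation}

For data $(\bx_i,y_i)_{i=1}^n$ and bandwidth $h>0$, the NW estimator is
\[
\widehat{\mathcal K}_h(\bx)=\frac{\sum_i e^{-\|\bx-\bx_i\|^2/2h^2}y_i}{\sum_i e^{-\|\bx-\bx_i\|^2/2h^2}} .
\]
The next assumption is needed only for rates.

\begin{assumption}[Regression model]\label{ass:regression}
The domain $X$ is a compact Riemannian manifold of dimension $d_X\ge1$ and positive reach, isometrically embedded in $\R^d$. The target $f$ is $\alpha$-H\"older with $0<\alpha\le1$. The points $\bx_1,\ldots,\bx_n,\bx$ are iid uniform on $X$. The errors $y_i-f(\bx_i)$ are independent, centered, uniformly bounded, and independent of the points.
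\end{assumption}

Under this assumption, with $h=n^{-1/(2\alpha+d_X)}$,
\begin{equation}\label{eq:nw}
\E\big(\widehat{\mathcal K}_h(\bx)-f(\bx)\big)^2=O\Big(n^{-\frac{2\alpha}{2\alpha+d_X}}(\log n)^{1+\frac{3d_X}2}\Big).
\end{equation}
This is the bound on terms II--IV in the proof of Theorem 2 of \citet{HsuLai26}, and it is minimax optimal up to the logarithm.

\begin{theorem}[Joint universal approximation]\label{thm:universal}
If $G_1,\ldots,G_m$ satisfy Condition~\ref{cond:address}, they are jointly universal. Suppose in addition that for each $j$ we have $n$ samples of a target $f_j$ as in Assumption~\ref{ass:regression}. Then there is a prompt $P$ of length at most $Kmn$, computed from the weights and the samples, such that
\[
\max_{j}\ \E\big(G_j(P,\bx)-f_j(\bx)\big)^2=O\Big(n^{-\frac{2\alpha}{2\alpha+d_X}}(\log n)^{1+\frac{3d_X}2}\Big).
\]
The constant here is determined by the largest of the constants in \eqref{eq:nw}. The tokens have norm $O(n^{2/(2\alpha+d_X)})$, with a constant that also depends on the weights.
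\end{theorem}

\begin{proof}
Given data for transformer $j$, let $P_j$ be the prompt of Hsu and Lai with no logit shift. Its $i$-th token is the minimum-norm solution of
\[
Q_j^T\bp=\Big(\frac{\bx_i}{h^2},\,-\frac{\|\bx_i\|^2}{2h^2}\Big),\qquad \bv_j\cdot\bp=y_i-b_j .
\]
The logit of this token is $(\|\bx\|^2-\|\bx-\bx_i\|^2)/2h^2$, so $G_j^\circ(P_j,\cdot)=\widehat{\mathcal K}_h$.

For joint universality, let the $\bx_i$ form a $t$-net of $X$, with $y_i=f_j(\bx_i)$. The points farther than $2t$ from $\bx$ carry at most a fraction $ne^{-3t^2/2h^2}$ of the kernel weight. By uniform continuity, choosing first $t$ and then $h$ small makes each estimator uniformly close to its target. Now let $\beta\to\infty$ in Theorem~\ref{thm:merge}.

For the rate, take $h=n^{-1/(2\alpha+d_X)}$, so that we may take $B=O(h^{-2})$. Let $\beta=4B/\Delta+C\log(2n)$. The right side of \eqref{eq:merge} is at most $2Km\|\bv_j\|\beta e^{-\sigma_{\min}(Q_j)\Delta\beta/2}$. This is at most $1/n$ for all $j$ and $n$ if $C$ is large enough in terms of the weights. Combining with \eqref{eq:nw} gives the error bound, and every token has norm at most $B+\beta=O(h^{-2})$.
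\end{proof}

\subsection{An Obstruction from Convexity}

Call a set of indices $I$ \emph{passive at $\bx$} if, for every prompt $P$, there is a differentiable convex function $\Lambda$ on $\R^D$ such that
\begin{equation}\label{eq:passive}
G_j(P,\bx)>0\quad\Longrightarrow\quad\bv_j\cdot\nabla\Lambda(\bq_j(\bx))>0\qquad\text{for all }j\in I.
\end{equation}
Subsets of passive sets are passive. Each architecture has a natural passive set $I_\bx$.

In Architecture A, take $I_\bx=\{1,\ldots,m\}$. All transformers have the same embedded query and zero bias, so \eqref{eq:passive} holds with $\Lambda=\Lambda_{P\cup\{\be(\bx)\}}$.

In Architecture B, take $I_\bx=\{j\le m: b_j\le0,\ \bv_j\cdot\be_j(\bx)\le0\}$. By \eqref{eq:output}, $G_j(P,\bx)-b_j$ is a convex combination of $\bv_j\cdot\be_j(\bx)$ and $\bv_j\cdot\nabla\Lambda_P(\bq_j(\bx))$. So \eqref{eq:passive} holds with $\Lambda=\Lambda_P$.

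\begin{lemma}[Obstruction]\label{lem:obstruction}
Let $I$ be finite, nonempty and passive at $\bx$. Suppose that for every $j\in I$, the ray $\{\bq_j(\bx)+t\bv_j:t>0\}$ meets $\conv\{\bq_i(\bx):i\in I\}$. Then $\min_{j\in I}G_j(P,\bx)\le0$ for every prompt $P$.
\end{lemma}

\begin{proof}
Take $\Lambda$ as in \eqref{eq:passive}, and let $j\in I$ maximize $\Lambda(\bq_j(\bx))$. Then $\bq_j(\bx)$ maximizes $\Lambda$ over the convex hull. Hence, for some $t>0$,
\[
t\,\bv_j\cdot\nabla\Lambda(\bq_j(\bx))\le\Lambda(\bq_j(\bx)+t\bv_j)-\Lambda(\bq_j(\bx))\le0 .\qedhere
\]
\end{proof}

\section{Random Transformers}

Assumption~\ref{ass:random} is in force throughout this section. Put $\kappa=1$ in Architecture A and $\kappa=1/4$ in Architecture B. We use only the following facts about the weights.

\begin{lemma}[Distribution of query and value vectors]\label{lem:law}
For each transformer $j$, the following hold.
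\begin{enumerate}
\item[(a)] There are independent uniform unit vectors $\bu_{j,1},\ldots,\bu_{j,r}$ such that, almost surely, the first $k$ span $E_j$ and the last is $\bv_j/\|\bv_j\|$. In particular, $[Q_j\ \bv_j]$ has full column rank almost surely.
\item[(b)] Fix $\bx\in X$. Then $\bq_j(\bx)=c_\bx\bz_j$ with $c_\bx>0$ deterministic and $\bz_j=s_j\bxi_j$, and $\bv_j$ is a positive multiple of $\bg_j$. Here $\bxi_j$ and $\bg_j$ are standard Gaussian vectors. The law of $s_j>0$ does not depend on $\bx$ or on the variances, and $s_j\to1$ in probability as $D\to\infty$. The event $\{j\in I_\bx\}$ has probability $\kappa$. This event, $s_j$, $\bxi_j$ and $\bg_j$ are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$. The matrix $W_Q^TU$ has rank $k$ almost surely. Conditionally on it, $W_K$ maps an orthonormal basis of its column space to $k$ independent isotropic Gaussian vectors, which span $E$. Conditionally on $\bo$, the vector $W_V\bo$ is an isotropic Gaussian independent of these. Normalizing gives (a).

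For (b), let $\bw=W_Q^T\be(\bx)$. Put $\bxi=W_K\bw/(\sigma_K\|\bw\|)$ and $\bg=W_V\bo/(\sigma_V\|\bo\|)$, where $\sigma_K^2,\sigma_V^2$ are the entry variances. Then $\bw,\bxi,\bg$ are independent. Up to a deterministic factor, $\|\bw\|$ equals a variable $s$ distributed as $\chi_D/\sqrt D$ in Architecture A, and as a product of two independent copies of $\chi_D/\sqrt D$ in Architecture B. In Architecture B, the map $(U,W_Q)\mapsto(-U,-W_Q)$ preserves the law of the weights, fixes $(s,\bxi,\bg)$, and reverses the sign of $\bv\cdot\be(\bx)$. This sign and the sign of $b$ are therefore fair coins, independent of each other and of $(s,\bxi,\bg)$.
\end{proof}

\subsection{Below the Threshold}

We construct addresses with two linear operations. The first removes the value of a vector. Let $F$ be a subspace and $\bv$ a unit vector with $s=\dist(\bv,F)>0$. For $\bc\in F$, define
\[
\mathcal C_{F,\bv}(\bc)=\bc-\frac{\bv\cdot\bc}{s^2}\,\Pi_{F^\perp}\bv .
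\]
Since $(\bv\cdot\bc)^2\le(1-s^2)\|\bc\|^2$, we have
\begin{equation}\label{eq:correction}
\Pi_F\,\mathcal C_{F,\bv}(\bc)=\bc,\qquad \bv\cdot\mathcal C_{F,\bv}(\bc)=0,\qquad\|\mathcal C_{F,\bv}(\bc)\|\le\|\bc\|/s .
\end{equation}
The second operation amplifies an address on a new query subspace and halves it on the earlier ones.

\begin{lemma}[Halving step]\label{lem:halving}
Let $F$ and $E\ne\{0\}$ be subspaces and $\bv$ a unit vector, with
\[
\sigma=\min_{\bz\in E,\ \|\bz\|=1}\dist(\bz,F)>0,\qquad s=\dist(\bv,F+E)>0 .
\]
For every $\gamma\ge0$, there is a linear map $\ba\mapsto\ba'$ from $F$ to $F+E+\R\bv$ such that
\[
\Pi_F\ba'=\tfrac12\ba,\qquad\Pi_E\ba'=(1+\gamma)\Pi_E\ba,\qquad\bv\cdot\ba'=0,\qquad\|\ba'\|\le\frac{\frac12+\gamma}{\sigma s}\|\ba\| .
\]
\end{lemma}

\begin{proof}
The projection $\Pi_{F^\perp}$ is injective on $E$. So $\Pi_{F^\perp}\bz\mapsto\ba\cdot\bz$, for $\bz\in E$, is a well-defined linear functional on $\Pi_{F^\perp}E$. Let $\by\in\Pi_{F^\perp}E\subset F+E$ represent it. Then $\by$ is linear in $\ba$, and $\by\cdot\bz=\ba\cdot\bz$ for all $\bz\in E$. For unit $\bz\in E$, we have $|\ba\cdot\bz|\le\|\ba\|\sqrt{1-\sigma^2}$ and $\|\Pi_{F^\perp}\bz\|\ge\sigma$. Hence $\|\by\|\le\|\ba\|\sqrt{1-\sigma^2}/\sigma$.

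The vector $\bc=\frac12\ba+(\frac12+\gamma)\by$ lies in $F+E$ and has the two required projections. Since $\by\perp\ba$,
\[
\|\bc\|^2\le(\tfrac12+\gamma)^2(\|\ba\|^2+\|\by\|^2)\le(\tfrac12+\gamma)^2\|\ba\|^2/\sigma^2 .
\]
Take $\ba'=\mathcal C_{F+E,\bv}(\bc)$ and apply \eqref{eq:correction}.
\end{proof}

The factors $\sigma s$ accumulated over many steps are controlled by a random volume.

\begin{lemma}[Negative moment of a random volume]\label{lem:volume}
Let $1\le n\le N<D$, and let $V$ be the $n$-dimensional volume of the parallelepiped spanned by $n$ independent uniform unit vectors in $\R^D$. Then $\E\,V^{-(D-N)}\le(2D)^{n^2/4}$.
\end{lemma}

\begin{proof}
Write $V=\prod_{i=1}^{n-1}t_i$, where $t_i$ is the distance of the $(i+1)$-th vector from the span of the first $i$. By rotation invariance, the $t_i$ are independent and $t_i^2\sim\mathrm{Beta}(\frac{D-i}2,\frac i2)$. For $x\ge1/2$ we have $\pi^{-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$. Therefore
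\[
\E\,t_i^{-(D-N)}=\frac{\Gamma(\frac D2)}{\Gamma(\frac{D-i}2)}\cdot\frac{\Gamma(\frac{N-i}2)}{\Gamma(\frac N2)}\le\Big(\frac{\pi D}2\Big)^{i/2}\le(2D)^{i/2}.
\]
Multiply over $i$.
\end{proof}

\begin{theorem}[Addresses for exponentially many transformers]\label{thm:lower}
Let $0<\gamma\le1/3$, and suppose that $m\ge1$ satisfies
\begin{equation}\label{eq:range}
\log_2m\le(1-3\gamma)D-3r\sqrt{D\log_2D}.
\end{equation}
With probability at least $1-2^{-D/2}$, the transformers $G_1,\ldots,G_m$ satisfy Condition~\ref{cond:address} with $\Delta=\gamma/8$ and $K\le(1+64/\gamma)^k$. On this event, all conclusions of Theorems~\ref{thm:merge} and~\ref{thm:universal} hold.
\end{theorem}

\begin{proof}
We construct addresses along chains of transformers, bound their norms, verify the margin, and then keep finitely many. The condition does not depend on the lengths of the $\bv_j$, so we take them to be unit vectors.

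Put $\lambda=\log_2D$. By \eqref{eq:range}, $\sqrt{D/\lambda}\ge3r\ge9$, so $D\ge81$ and $\lambda>6$. Choose an integer $L$ with
\[
\frac2r\sqrt{D/\lambda}\le L\le\frac3r\sqrt{D/\lambda},
\]
and set $N=rL$, $p=D-N$ and $\theta=\frac12+\gamma$. Note that $N\le D/4$.

\paragraph{Chains.}
A \emph{chain} is a sequence $(j_1,\ldots,j_l)$ of distinct indices with $1\le l\le L$. Let $F_0=\{0\}$ and $F_t=F_{t-1}+E_{j_t}+\R\bv_{j_t}$. Almost surely, all these sums are direct. For a unit vector $\bu\in E_{j_1}$, put $\ba_1=\mathcal C_{E_{j_1},\bv_{j_1}}(\bu)$. For $t\ge2$, obtain $\ba_t\in F_t$ from $\ba_{t-1}$ by Lemma~\ref{lem:halving} applied to $(F_{t-1},E_{j_t},\bv_{j_t})$. We say that the chain \emph{produces} $\ba_l$.

Let $T_j$ be the set of all vectors produced, for any choice of $\bu$, by chains ending in $j$. It is a finite union of linear images of spheres, hence compact, and it lies in $\bv_j^\perp$.

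\paragraph{Norm bound.}
Fix a chain of length $l$, and let $\sigma_t,s_t$ be the quantities of Lemma~\ref{lem:halving} at step $t$, with $\sigma_1=1$. Let $V$ be the volume spanned by the $rl$ vectors $\bu_{j_t,i}$ of Lemma~\ref{lem:law}(a). The singular values of $\Pi_{F_{t-1}^\perp}$ restricted to $E_{j_t}$ are at most $1$, and the least is $\sigma_t$. So the projections of $\bu_{j_t,1},\ldots,\bu_{j_t,k}$ onto $F_{t-1}^\perp$ span volume at most $\sigma_t$. It follows that $V\le\prod_t\sigma_ts_t$. By \eqref{eq:correction} and Lemma~\ref{lem:halving}, every vector produced by the chain satisfies
\[
\|\ba_l\|\le\theta^{l-1}/V .
\]
There are at most $m^l$ chains of length $l$. By Markov's inequality and Lemma~\ref{lem:volume}, for every $R>0$,
\begin{equation}\label{eq:union}
\P(\text{some chain of length $l$ produces a vector of norm}>R)\le\mu^l(\theta R)^{-p},\qquad\mu=m\,\theta^p(2D)^{r^2L/4}.
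\end{equation}
We have $\log_2(1/\theta)=1-\log_2(1+2\gamma)\ge1-3\gamma$, so $p\log_2(1/\theta)\ge(1-3\gamma)D-rL$. Using \eqref{eq:range} and the choice of $L$,
\begin{align*}
\log_2\mu+\frac{3p}L&\le-3r\sqrt{D\lambda}+rL+\frac{r^2L(\lambda+1)}4+\frac{3D}L\\
&\le-3r\sqrt{D\lambda}+\frac{r^2L\lambda}2+\frac{3D}L\ \le\ 0 .
\end{align*}
Thus $\mu^L\le8^{-p}$. Apply \eqref{eq:union} with $R=4$ for $l<L$, and with $R=1/2$ for $l=L$. Each bound is at most $2^{-p}$, and $L2^{-p}\le2^{2N-D}\le2^{-D/2}$. So, with the stated probability, all produced vectors have norm at most $4$, and those produced by chains of length $L$ have norm at most $1/2$. We work on this event.

\paragraph{Margin.}
For a unit vector $\bz\in E_j$, put $S_j(\bz)=\max_{\ba\in T_j}\ba\cdot\bz$. The chain $(j)$ with $\bu=\bz$ shows that $S_j(\bz)\ge1$. We claim that
\begin{equation}\label{eq:margin}
\ba\cdot\bz\le\frac{S_j(\bz)}{1+\gamma}\qquad\text{for all }\ba\in T_i,\ i\ne j .
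\end{equation}
Let $\ba=\ba_l$ be produced by $(j_1,\ldots,j_l)$, where $j_l\ne j$. There are three cases.
\begin{enumerate}
\item Suppose $j=j_t$ for some $t<l$. Then $\bz\in F_t$, and each later step halves the projection onto $F_t$. Since $\ba_t\in T_j$, we get $\ba\cdot\bz=2^{t-l}\ba_t\cdot\bz\le S_j(\bz)/2$.
\item Suppose $j$ is not in the chain and $l<L$. Appending $j$ produces $\ba'\in T_j$ with $(1+\gamma)\,\ba\cdot\bz=\ba'\cdot\bz\le S_j(\bz)$.
\item Suppose $j$ is not in the chain and $l=L$. Then $\ba\cdot\bz\le\|\ba\|\le1/2\le S_j(\bz)/2$.
\end{enumerate}
This proves \eqref{eq:margin}. Consequently $S_j(\bz)$ exceeds both $0$ and all the numbers $\ba\cdot\bz$ in \eqref{eq:margin} by at least $\gamma/(1+\gamma)\ge3\gamma/4$.

\paragraph{Finitely many addresses.}
Take a $(\gamma/32)$-net of the unit sphere of $E_j$, with at most $(1+64/\gamma)^k$ points. For each net point, keep one element of $T_j$ at which $S_j$ is attained. Elements of $T_j$ have norm at most $4$, so $S_j$ is $4$-Lipschitz. Hence, for every unit $\bz\in E_j$, some kept element has inner product at least $S_j(\bz)-8\cdot\gamma/32$ with $\bz$. A margin of $\gamma/2$ remains. Dividing the kept elements by $4$ gives the sets $A_j$.
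\end{proof}

\begin{remark}
Let $0<\eps<1$ and $m\le2^{(1-\eps)D}$. For large $D$ we may take $\gamma=\eps/4$, and then $K\le(1+256/\eps)^{d+1}$. The merged prompt is longer than the $m$ separate prompts together by at most this factor, which does not depend on $D$, $m$ or $n$.
\end{remark}

\subsection{Above the Threshold}

\begin{theorem}[No prompt serves all transformers]\label{thm:upper}
Let $D$ exceed an absolute constant, and let $m\ge D^52^D$. For each fixed $\bx\in X$, with probability at least $1-e^{-D}$,
\[
\min_{j\le m}G_j(P,\bx)\le0\qquad\text{for every prompt }P .
\]
Moreover, for each Borel probability measure $\nu$ on $X$, with probability at least $1-2e^{-D}$, every prompt satisfies $\sum_{j\le m}\|G_j(P,\cdot)-1\|_{L^2(\nu)}^2\ge1/2$.
\end{theorem}

\begin{proof}
We use the vectors $\bz_j$ and $\bg_j$ of Lemma~\ref{lem:law}(b). For large $D$, the norm $\|\bz_j\|$ lies in $[\sqrt D/2,2\sqrt D]$ with probability at least $1/2$. Since $(1+1/D)^{2D}\ge4$, there is a deterministic $R>0$ such that
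\begin{equation}\label{eq:shell}
\frac R{1+1/D}\le\|\bz_j\|\le R
\end{equation}
holds with probability at least $1/(4D)$. Let $I$ consist of those $j\in I_\bx$ that satisfy \eqref{eq:shell} and for which the angle between $\bg_j$ and $-\bz_j$ is at most $\pi/4$. For $j\in I$, the ray $\{\bz_j+t\bg_j:t>0\}$ meets $\mathbb B(0,R/\sqrt2)$. By Lemma~\ref{lem:obstruction}, it suffices to show that
\begin{equation}\label{eq:hull}
\mathbb B(0,R/\sqrt2)\subset\conv\{\bz_j:j\in I\}.
\end{equation}

A spherical cap has at least the area of its base. So for a fixed unit vector $\bu$, a uniform unit vector $\bw$, and $0\le t\le1$,
\[
\P(\bu\cdot\bw\ge t)\ge\frac{\omega_{D-1}(1-t^2)^{(D-1)/2}}{D\,\omega_D}\ge\frac{(1-t^2)^{D/2}}{2D}.
\]
Put $t_0=1/\sqrt2+2/D$. For large $D$ we have $1-t_0^2\ge\frac12(1-6/D)$. Hence this probability is at least $c\,2^{-D/2}/D$ for all $0\le t\le t_0$, with $c>0$ absolute. The event $\{j\in I_\bx\}$, the norm of $\bz_j$, its direction, and its angle with $\bg_j$ are independent. Therefore
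\[
\P\Big(j\in I\text{ and }\frac{\bu\cdot\bz_j}{\|\bz_j\|}\ge t_0\Big)\ge\frac14\cdot\frac1{4D}\cdot\frac{c^2\,2^{-D}}{D^2}.
\]
Take a $(1/D)$-net of the unit sphere, with at most $(3D)^D$ points. The probability that some net point $\bu$ has no such $j\le m$ is at most $(3D)^D\exp(-c^2D^2/16)$, which is at most $e^{-D}$ for large $D$. Otherwise, every unit vector $\bu'$ has some $j\in I$ with
\[
\bu'\cdot\bz_j\ge\frac{R}{1+1/D}\Big(\frac1{\sqrt2}+\frac1D\Big)\ge\frac R{\sqrt2}.
\]
By the separation theorem, this gives \eqref{eq:hull}.

For the last assertion, Fubini's theorem and Markov's inequality show that, with probability at least $1-2e^{-D}$, the inclusion \eqref{eq:hull} holds on a set of queries of $\nu$-measure at least $1/2$. At each such query, $\sum_j(G_j(P,\bx)-1)^2\ge1$ for every $P$.
\end{proof}

\begin{remark}
Negating $W_V$ and $b$ preserves the law of a transformer and negates its output. So Theorem~\ref{thm:upper} applies to every pattern of signs fixed in advance. In particular, for any fixed targets with $f_j(\bx)\ne0$ for all $j$, with probability at least $1-e^{-D}$ no sequence of prompts approximates them all uniformly.
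\end{remark}

Taking $\gamma=D^{-1/2}$ in Theorem~\ref{thm:lower} and combining it with Theorem~\ref{thm:upper} gives the capacity.

\begin{corollary}[Capacity of one prompt]\label{cor:capacity}
In both architectures, for all large $D$ and with probability at least $1-2^{1-D/2}$,
\[
\Big\lfloor2^{\,D-4(d+2)\sqrt{D\log_2D}}\Big\rfloor\ \le\ m^*(D)\ <\ D^5\,2^D .
\]
In particular, $m^*(D)^{1/D}\to2$ in probability.
\end{corollary}

\subsection{Steering Most of the Transformers}

The obstruction above uses an exponentially small fraction of the transformers. If a few may be discarded, the capacity grows faster than any exponential, but it is still finite.

\begin{theorem}[Threshold for most transformers]\label{thm:most}
Fix $0<\delta<1$ and $\bx\in X$. There are $c=c(\delta,d)>0$ and $C=C(\delta)$ such that, for any sequence $m=m(D)$, the following hold with probability tending to $1$ as $D\to\infty$.
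\begin{enumerate}
\item[(a)] If $m\le(c\sqrt D)^D$, some subfamily of at least $(1-\delta)m$ transformers satisfies Condition~\ref{cond:address} with $K=O(D^{k/2})$ and $\Delta=\Omega(1/D)$. In particular, it is jointly universal.
\item[(b)] If $m\ge(C\sqrt D)^D$, then for every prompt $P$ at least $(\kappa/2-\delta)m$ transformers have $G_j(P,\bx)\le0$.
\end{enumerate}
\end{theorem}

Part (b) needs a law of large numbers that is uniform over all convex functions, with no bound on their gradients. We prepare two lemmas. The first replaces a convex function by a limited number of tangent planes, with an error proportional to the slope of each plane.

\begin{lemma}[Tangent planes]\label{lem:planes}
Let $\Lambda$ be a differentiable convex function on $\R^D$, let $Y\subset\mathbb B(0,\rho)$ be finite and nonempty, and let $0<\eta\le\rho$. There are affine functions $\ell_1,\ldots,\ell_N\le\Lambda$, with $N\le1+D(4\rho/\eta)^{(D+1)/2}$, such that
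\[
\Lambda(\by)\le\max_i\big(\ell_i(\by)+\eta\|\nabla\ell_i\|\big)\qquad\text{for all }\by\in Y.
\]
\end{lemma}

\begin{proof}
Go through $Y$ in order of nonincreasing $\Lambda$. Select the first point, and select each later point at which the inequality fails for the tangent planes at the points selected so far. Let $\bw_1,\ldots,\bw_N$ be the selected points and $\ell_1,\ldots,\ell_N$ their tangent planes. The inequality then holds on $Y$. For $i<l$,
\[
\Lambda(\bw_i)\ge\Lambda(\bw_l)>\Lambda(\bw_i)+\nabla\ell_i\cdot(\bw_l-\bw_i)+\eta\|\nabla\ell_i\| .
\]
So $\nabla\ell_i\ne0$, and its direction $\bn_i$ satisfies $\bn_i\cdot(\bw_l-\bw_i)<-\eta$. For $i<N$, consider the cap
\[
\{\by\in\mathbb B(\bw_i,\rho):\ \bn_i\cdot(\by-\bw_i)\ge\rho-\eta\}.
\]
It misses $\mathbb B(\bw_l,\rho)$ for every $l>i$, so these $N-1$ caps are disjoint. All lie in $\mathbb B(0,2\rho)$. Each contains a cone of height $\eta$ and base radius $\sqrt{\rho\eta}$, whose volume is $\omega_{D-1}(\rho\eta)^{(D-1)/2}\eta/D$. Comparing volumes and using $\omega_D\le2\omega_{D-1}$ gives the bound on $N$.
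\end{proof}

The second lemma shows that such planes can barely bias the effect of a short random step.

\begin{lemma}[Short random steps]\label{lem:step}
Let $0<\eps\le1$, $\tau=\eps/\sqrt D$ and $\eta=\eps^2/\sqrt D$. Let $\bz\sim\mathcal N(0,s^2I)$ with $s\ge1/2$, and let $\by=\bz+\tau\bg$, where $\bg$ is an independent standard Gaussian vector. For any affine functions $\ell_1,\ldots,\ell_N$, the set
\begin{equation}\label{eq:H}
H=\Big\{(\bz,\by):\ \max_i\big(\ell_i(\by)+\eta\|\nabla\ell_i\|\big)>\max_i\ell_i(\bz)\Big\}
\end{equation}
has probability at most $1/2+82\eps$.
\end{lemma}

\begin{proof}
We use the fact that translating $\mathcal N(0,t^2I)$ by $\bw$ changes it by at most $\|\bw\|/t$ in total variation. We may assume that the $\ell_i$ are distinct. Put $\varphi=\max_i\ell_i$. Given $\bg$, replacing $\bz$ by $\bz-\tau\bg/2$ costs at most $\tau\|\bg\|$ in total variation, and $\E\,\tau\|\bg\|\le\eps$. The pair $(\bz-\tau\bg/2,\ \bz+\tau\bg/2)$ is exchangeable. Hence
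\begin{equation}\label{eq:half}
\P\big(\varphi(\bz)<\varphi(\by)\big)\le\tfrac12+\eps .
\end{equation}

The cells $C_i=\{\ell_i=\varphi\}$ cover $\R^D$ and overlap in null sets. Choose unit vectors $\bn_i$ with $\bn_i\cdot\nabla\ell_i=\|\nabla\ell_i\|$. Suppose that $(\bz,\by)\in H$, and let $i$ attain the first maximum in \eqref{eq:H}. For $\bw=\by+\eta\bn_i$ and every $l$,
\[
\ell_i(\bw)=\ell_i(\by)+\eta\|\nabla\ell_i\|\ge\ell_l(\by)+\eta\|\nabla\ell_l\|\ge\ell_l(\bw).
\]
Thus $\bw\in C_i$ and $\varphi(\bz)<\varphi(\bw)$. Let $\psi$ be the density of $\by$, and let $\nu_\by$ be the conditional law of $\bz$ given $\by$. We have shown that
\[
\P(H)\le\sum_i\int_{C_i}\psi(\bw-\eta\bn_i)\ \nu_{\bw-\eta\bn_i}\{\varphi<\varphi(\bw)\}\,\mathrm d\bw .
\]
Put $\sigma^2=s^2+\tau^2$. Then $\psi(\bw-\eta\bn_i)\le\psi(\bw)e^{\eta\|\bw\|/\sigma^2}$. Also $\nu_\by=\mathcal N(s^2\by/\sigma^2,\ s^2\tau^2I/\sigma^2)$, so $\nu_{\bw-\eta\bn_i}$ and $\nu_\bw$ differ by at most $\eta/\tau=\eps$ in total variation. Since probabilities are at most $1$, it follows that
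\[
\P(H)\le\P\big(\varphi(\bz)<\varphi(\by)\big)+\eps+\E\big[e^{\eta\|\by\|/\sigma^2}-1\big].
\]
As $\sigma\ge1/2$, the last term is at most $\E[e^{2\eps^2\|\bg\|/\sqrt D}-1]$. By convexity of the exponential and the inequality $2t\le4+t^2/4$, this is at most
\[
\eps^2\,\E\,e^{2\|\bg\|/\sqrt D}\le\eps^2e^4\Big(1-\frac1{2D}\Big)^{-D/2}\le\sqrt2\,e^4\eps^2\le80\eps .
\]
Together with \eqref{eq:half}, this proves the lemma.
\end{proof}

We also need the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{Devroye96}. Suppose that a countable class of measurable sets picks out at most $\mathcal S$ subsets from any $M$ points. Then, for $M$ iid samples, all its empirical frequencies are within $\eps$ of the true probabilities, except with probability at most $8\mathcal Se^{-M\eps^2/32}$.

\begin{proof}[Proof of Theorem~\ref{thm:most}]
We prove the two parts in order.

\paragraph{Construction.}
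If $m\le2^{D/2}$, apply Theorem~\ref{thm:lower} with $\gamma=1/7$. So assume $m>2^{D/2}$. Normalize the $\bv_j$, and put $t=\sqrt{2k/(\delta D)}$ and $c=\frac17\sqrt{\delta/(2k)}$, so that $m\le(7t)^{-D}$. Let $J$ consist of the indices $j$ such that
\begin{enumerate}
\item[(i)] $\|\Pi_{E_j}\bv_j\|\le t$, and
\item[(ii)] for every $i\ne j$, the unit spheres of $E_i$ and $E_j$ are at distance at least $4t$.
\end{enumerate}
Since $\E\|\Pi_{E_j}\bv_j\|^2=k/D$, property (i) fails with probability at most $\delta/2$, independently over $j$. By Chebyshev's inequality, it fails for at most $3\delta m/4$ indices with probability tending to $1$.

For (ii), realize the $E_j$ as independent uniform rotations of one subspace, and rotate a $t$-net of its unit sphere along with it. For large $D$ the net has at most $(3/t)^k$ points and $6t\le1$. Two independent uniform unit vectors are within distance $6t$ with probability at most $D(6t)^{D-1}$, because the sector over the corresponding cap lies in a cylinder of radius $6t$ and height $1$. So (ii) fails for a given $j$ with probability at most
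\[
m\,(3/t)^{2k}D\,(6t)^{D-1}\le(6/7)^DD^{O(1)}\to0 .
\]
By Markov's inequality, $|J|\ge(1-\delta)m$ with probability tending to $1$.

For $j\in J$, let $A_j$ consist of the vectors $\bu-(\bu\cdot\bv_j)\bv_j$, where $\bu$ ranges over the net in $E_j$. They lie in $\mathbb B(0,1)\cap\bv_j^\perp$. Let $\bz\in E_j$ be a unit vector. By (i), the nearest net point gives an $\ba\in A_j$ with $\ba\cdot\bz\ge1-t^2/2-t^2$. If instead $\ba\in A_i$ with $i\in J\setminus\{j\}$, then (i) and (ii) give $\|\ba-\bz\|\ge3t$, so $\ba\cdot\bz\le1-9t^2/2$. The last bound is positive for large $D$. Hence Condition~\ref{cond:address} holds with $\Delta=3t^2$ and $K\le(3/t)^k$.

\paragraph{Converse.}
Put $\eps=\delta/200$, $C=4/\eps$, $\rho=2\sqrt D$ and $N=\lfloor(3\sqrt D/\eps)^D\rfloor$. Take $\tau$ and $\eta$ as in Lemma~\ref{lem:step}, and let $\by_j=\bz_j+\tau\bg_j$. With probability tending to $1$, the size $M=|I_\bx|$ is at least $(\kappa-\eps)m\ge m/8$. Condition on such an $I_\bx$. By Lemma~\ref{lem:law}(b), the pairs $(\bz_j,\by_j)$, $j\in I_\bx$, are still iid with their original law.

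Let $\mathcal H$ be the class of sets \eqref{eq:H} defined by $N$ affine functions with rational coefficients. Regard the numbers $\|\nabla\ell_i\|$ as additional free parameters. Membership of $M$ given pairs is then decided by $MN^2$ strict homogeneous linear inequalities in $N(D+2)$ parameters. By Sauer's lemma for halfspaces, $\mathcal H$ picks out at most $\mathcal S=(MN^2+1)^{N(D+2)}$ subsets. Since $M\ge\frac18(4\sqrt D/\eps)^D$, we have $\log\mathcal S=o(M)$.

Apply Lemma~\ref{lem:step} conditionally on $s_j$. As $\P(s_j<1/2)\to0$, every set in $\mathcal H$ has probability at most $1/2+83\eps$ for large $D$. By the Vapnik--Chervonenkis inequality, with probability tending to $1$, every set in $\mathcal H$ contains at most $(1/2+84\eps)M$ of the pairs. Also $\P(\|\by_j\|>\rho)\to0$, so with probability tending to $1$ at most $\eps M$ of the $\by_j$ lie outside $\mathbb B(0,\rho)$. Neither event involves a prompt, and we assume that both occur.

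Let $P$ be any prompt. By \eqref{eq:passive}, after rescaling the argument by $c_\bx$, there is a differentiable convex $\Lambda$ such that, for $j\in I_\bx$,
\[
G_j(P,\bx)>0\ \Longrightarrow\ \bg_j\cdot\nabla\Lambda(\bz_j)>0\ \Longrightarrow\ \Lambda(\by_j)>\Lambda(\bz_j).
\]
Apply Lemma~\ref{lem:planes} to the points $\by_j\in\mathbb B(0,\rho)$, $j\in I_\bx$. It gives at most $1+D(8D/\eps^2)^{(D+1)/2}$ affine functions. This is at most $N$ for large $D$, and we repeat functions to get exactly $N$. If $j\in I_\bx$, $G_j(P,\bx)>0$ and $\|\by_j\|\le\rho$, then
\[
\max_i\big(\ell_i(\by_j)+\eta\|\nabla\ell_i\|\big)\ge\Lambda(\by_j)>\Lambda(\bz_j)\ge\max_i\ell_i(\bz_j).
\]
The strict inequalities between the two outer expressions are finite in number, so they survive a small perturbation to rational coefficients. All these pairs therefore lie in one set of $\mathcal H$. Hence at most $(1/2+85\eps)M$ indices in $I_\bx$ have positive output. At least
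\[
(\tfrac12-85\eps)(\kappa-\eps)m\ge(\kappa/2-\delta)m
\]
indices do not.
\end{proof}

\begin{remark}
In Architecture A, the fraction $\kappa/2=1/2$ cannot be improved. By symmetry, a fixed prompt chosen without looking at the weights gives a positive output in about half of the transformers. So beyond the second threshold, knowing all the weights gives essentially no advantage in controlling the sign.
\end{remark}

\section{Conclusion}

We determined, to leading order in the exponent, how many random single-layer transformers of hidden dimension $D$ can share a soft prompt. One prompt can assign arbitrary functions to $2^{(1-o(1))D}$ of them, and it cannot assign even a common sign to $D^52^D$ of them. If a small fraction may fail, the threshold is $D^{D/2}e^{O(D)}$. Both limits come from the convexity of the log-sum-exp function, so longer prompts and larger tokens do not remove them.

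\paragraph{Future work}
Corollary~\ref{cor:capacity} leaves a factor $2^{O(\sqrt{D\log D})}$ between its bounds, and we do not know whether $m^*(D)$ is within a polynomial factor of $2^D$. The constants $c$ and $C$ in Theorem~\ref{thm:most} are far apart. Our prompts have length proportional to $m$, which is exponential in $D$ near the threshold, and the capacity at a prescribed length remains open. Finally, our converses concern one head in one layer. With several layers the output is no longer a directional derivative of a common convex function, and we do not know whether the capacity is then finite.

\end{document}
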